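# A limit law for the number of local maxima of the Epanechnikov conditional mode objective and application to conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehamdia and Chaib use three conjugate gradient (CG) methods to maximize a conditional density estimate built from a Gaussian kernel in the covariate and a product Epanechnikov kernel in the response. We ask how many local maxima this objective has near a nondegenerate mode. The data are i.i.d. with a smooth density, the dimensions $p,q\ge1$ of the covariate and the response are fixed, and the bandwidth $h$ is nonrandom and polynomially small. When $nh^{p+q+4}\to\infty$, we prove that $h^{2q}$ times the number of local maxima converges in distribution to a strictly positive variable, described by the local time of an additive Brownian motion with drift. For a diagonal Hessian, the limit is an explicit multiple of a product of $q$ independent exponential variables. We also prove that the three methods terminate when their line searches avoid the kinks, and we determine, up to logarithms, the bandwidths for which all these maxima are statistically equivalent.

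2020 *Mathematics Subject Classification*. Primary 62G07; Secondary 60F05, 60J55, 90C30.

*Keywords*. Conditional mode, Epanechnikov kernel, Local maxima, Local time, Conjugate gradient method.

## 1. Introduction

Many nonparametric estimators are defined by a global maximization but computed by a local method. Let $(X_i,Y_i)$, $1\le i\le n$, be independent with density $f$ on $\mathbb R^p\times\mathbb R^q$, and fix $x$. The kernel estimator $\hat\theta_n$ of the conditional mode solves

$$\max_{y\in\mathbb R^q}F(y),\qquad F(y)=\frac1m\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)H\Big(\frac{y-Y_i}h\Big),\qquad m=nh^{p+q}.\tag{1.1}$$

Mehamdia and Chaib [12] choose

$$K(u)=(2\pi)^{-p/2}e^{-\|u\|^2/2},\qquad H(v)=\prod_{j=1}^q\tfrac34(1-v_j^2)_+ .$$

The positive part is implicit in [12], where $H$ is required to be a density. That paper uses one letter for the sample size and both dimensions. Here $p,q\ge1$ are fixed and $n\to\infty$.

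Their methods MCLS, MCHS and MCPRP have the form

$$y_{k+1}=y_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0,$$

where $g_k=-\nabla F(y_k)$ and $\beta_k$ is given by [12, (2.1)–(2.3)]. The steps satisfy the strong Wolfe conditions

$$F(y_k)-F(y_{k+1})\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k,\tag{1.2}$$

with $0<\delta<\sigma<1$. Such a method may stop at any local maximizer. We therefore ask how the number $M$ of strict local maximizers near the true mode is distributed, and whether it matters which one is returned.

For smooth kernels, the expected number of modes of a density estimate was studied by Mammen, Marron and Fisher [11], Mammen [10], and Konakov and Mammen [9]. For the univariate Gaussian kernel, the expected number near a nondegenerate mode tends to one when $nh^5\to\infty$. Geshkovski, Rigollet and Sun [5] found the order of the expectation on the whole line for Gaussian data.

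For the Epanechnikov kernel, Hall, Minnotte and Zhang [6] proved that the number of modes is almost surely not monotone in $h$. Huang, Fu and Sidiropoulos [7] showed, for its radial version, that modes avoid the kinks and that a modified mean shift algorithm terminates. We know of no earlier limit distribution for the number of modes with this kernel.

This paper obtains that distribution for every nondegenerate Hessian. Under Assumptions 3.1 and 3.2 below, if $mh^4\to\infty$ and $A=-\nabla_y^2f(x,\theta)$ is diagonal at the mode $\theta$, the result reads

$$\frac{h^{2q}\det A}{(3f(x,\theta))^q}\,M\ \xrightarrow{\ d\ }\ E_1E_2\cdots E_q,\tag{1.3}$$

with independent standard exponential variables $E_j$. The proofs borrow Kac's counting formula (see [2]), the idea that normalized crossing counts approximate local time (see [1]), and Berman's Fourier approach to local times [3], developed for additive processes in [8].

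Section 2 constructs the limit variable and proves that it is positive. Section 3 proves the convergence. Section 4 applies the results to the CG methods, and Section 5 concludes.

## 2. Motivation and the limit variable

The following heuristic guides the proof. Between its kinks, $F$ has curvature of order $-h^{-2}$, whereas its mean has curvature of order one. Upward jumps of the gradient make up the difference. Since $\partial_jF$ jumps only when $y_j$ varies, the gradient resembles $q$ independent random walks, each with its own time variable, coupled by the drift $-Ay$.

### 2.1. The shape of the objective

We call $Y_{ij}\pm h$ the *breakpoints* of coordinate $j$. A point is *regular* if none of its coordinates is a breakpoint. The regular points form at most $(2n+1)^q$ open boxes, called *cells*. On the closure of a cell $\mathcal C$, $F$ equals a polynomial $F_{\mathcal C}$.

The first two parts of the next lemma parallel observations in [7].

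**Lemma 2.1.** (i) Along any line, the derivative of $F$ jumps only upward.

(ii) If $y\in\overline{\mathcal C}$ is a local maximizer of $F$, then $\nabla F_{\mathcal C}(y)=0$.

(iii) $F$ has at most $C_qn^q$ strict local maximizers.

**Proof.** On a line, each summand is continuous, nonnegative, polynomial on an interval and zero elsewhere. This gives (i). Hence both one-sided derivatives in each coordinate vanish at a local maximizer, which gives (ii).

The cells have at most $(4n+1)^q$ relatively open faces of all dimensions. On each face, $F$ is a polynomial of degree at most $2q$. A polynomial has finitely many critical values, so its strict local maximizers are isolated critical points. By Milnor [13], the number of components of a real algebraic set is bounded in terms of the degree and the dimension. □

### 2.2. The local time

Let $A$ be symmetric positive definite and let $W_1,\dots,W_q$ be independent two-sided standard Brownian motions. Put

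$$W(w)=(W_1(w_1),\dots,W_q(w_q)),\qquad Z(w)=W(w)-Aw .$$

The density of $Z(w)$ at zero is

$$\gamma(w)=\prod_{j}(2\pi|w_j|)^{-1/2}\exp\Big(-\frac{(Aw)_j^2}{2|w_j|}\Big).$$

It is integrable, because $\sum_j(Aw)_j^2/|w_j|\ge c\|w\|$.

Fix a smooth probability density $\phi$ of product form, supported in the unit ball, with $\phi(0)>0$. Write $\phi_r(v)=r^{-q}\phi(v/r)$. Let $V$ have density $\phi$ and be independent of $W$, and set

$$T_\varepsilon=\int_{\mathbb R^q}\phi_\varepsilon(Z(w)+\varepsilon V)\,dw .$$

Part (ii) of the next theorem will rule out an atom at zero in the limit law.

**Theorem 2.1.** (i) The limit $T=\lim_{\varepsilon\to0}T_\varepsilon$ exists in $(0,\infty)$ almost surely, and $\mathbb ET=\int\gamma$.

(ii) $\mathbb E[1/T]=\det A$.

**Proof.** (i) We have
$$|\mathbb Ee^{i\xi^T(Z(w')-Z(w))}|=\exp\Big(-\frac12\sum_j\xi_j^2|w'_j-w_j|\Big),$$
which is integrable over $\mathbb R^q\times Q\times Q'$ for any cubes $Q,Q'$. By Plancherel's theorem, the image under $Z$ of Lebesgue measure on $Q$ has a density $\mathcal L_Q\in L^2$, and

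$$\mathbb E\int\mathcal L_Q\mathcal L_{Q'}=\int_Q\int_{Q'}\gamma(w'-w)\,dw'dw.\tag{2.1}$$

Let $\mathcal L$ be the sum of these densities over a tiling by unit cubes. It is locally integrable, since $W(w)=o(\|w\|)$ at infinity. For almost every $w$, the point $Z(w)$ is a Lebesgue point of $\mathcal L$ with $0<\mathcal L(Z(w))<\infty$. Also, $Z(w+\cdot)-Z(w)$ has the law of $Z$. By Fubini's theorem, $T$ exists and has the law of $\mathcal L(Z(w))$ for almost every $w$. Summing (2.1) over $Q'$ gives $\mathbb ET=\int\gamma$.

(ii) We first prove that $\mathcal L>0$ almost everywhere. Fix $v$ and consider the event
$$\Omega_v=\Big\{\limsup_{i\to\infty}\int\phi_{1/i}(Z(w)-v)\,dw>0\Big\}.$$
Let $\mathcal F_k$ be generated by the values of the $W_j$ on $4^{-k}\mathbb Z$. The field $\mathbb E[Z\mid\mathcal F_k]$ is obtained by interpolating each $W_j$ linearly. By Brouwer's theorem it takes the value $v$, and it does so only in a random bounded set that does not depend on $k$.

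Choose, $\mathcal F_k$-measurably, a closed grid cube containing such a point. Rescale the cube to $[0,1]^q$, so that this point becomes $t^*$. Given $\mathcal F_k$, the coordinates of $2^k(Z-v)$ on the cube are

$$W_j^0(t_j)+a_j(t_j-t_j^*)-2^{-k}(A(t-t^*))_j,\tag{2.2}$$

where the $W_j^0$ are independent standard Brownian bridges. By Lévy's modulus of continuity, $|a_j|\le k$ for all large $k$.

Let $\mu_1$ be the integral over $t$ of the density at zero of the field (2.2). Let $\mu_2$ be the corresponding integral of its two-point density.

First omit the last term of (2.2). Each coordinate is then a bridge with zero between its endpoints. Its local time at zero exceeds $l$ with probability $\exp(-|a_j|l-l^2/2)$, see [14]. The mean of this local time is at least $c/k$. Its second moment is at most twice the squared mean, because the tail is submultiplicative. The integrals $\mu_1,\mu_2$ are the products of these moments, so $\mu_1\ge ck^{-q}$ and $\mu_2\le2^q\mu_1^2$.

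Now restore the last term, which shifts the means by $O(2^{-k})$. A Gaussian density with bounded covariance of determinant $\Delta$ is at most $C\Delta^{-1/2}$ and has Lipschitz constant at most $C\Delta^{-1}$. It therefore changes by at most $C2^{-k/2}\Delta^{-3/4}$. Here $\Delta$ is a product of factors $t(1-t)$, or of factors $t(t'-t)(1-t')$ with $t<t'$, so $\Delta^{-3/4}$ is integrable. Thus $\mu_1$ and $\mu_2$ change by $O(2^{-k/2})$, and $\mu_2\le2^{q+1}\mu_1^2$ for all large $k$.

The integral of $\phi_\varepsilon$ composed with (2.2) has first and second conditional moments tending to $\mu_1$ and $\mu_2$. The Paley–Zygmund inequality and Fatou's lemma give $\mathbb P(\Omega_v\mid\mathcal F_k)\ge2^{-q-3}$ for all large $k$. By Lévy's zero–one law, $\mathbb P(\Omega_v)=1$. Hence $\mathcal L>0$ almost everywhere, almost surely.

For integers $R\ge1$ and $Q_R=[-R,R]^q$, it follows that

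$$2^q\,\mathbb E\frac1T=R^{-q}\,\mathbb E\int_{Q_R}\frac{dw}{\mathcal L(Z(w))}=\det A\;\mathbb E\int\frac{\mathcal L_{Q_R}}{\mathcal L}(-RAu)\,du .$$

The solutions of $Z(w)=-RAu$ satisfy $w/R\to u$ as $R\to\infty$. So the last ratio tends to the indicator of $[-1,1]^q$ almost everywhere. It is at most one, and it vanishes for $\|u\|>C\big(1+\sup_w\|W(w)\|/(1+\|w\|)\big)$. This radius has all moments, and dominated convergence gives (ii). □

By Theorem 2.1, the formula

$$\mathbb E\chi(\Xi_A)=\mathbb E\,\frac{\chi(T\det A)}{T\det A}\tag{2.3}$$

defines the law of a variable $\Xi_A\in(0,\infty)$. It has $\mathbb E\Xi_A=1$ and $\mathbb E\Xi_A^2=\det A\int\gamma$. The diagonal case is explicit.

**Theorem 2.2.** If $A$ is diagonal, then $\Xi_A$ has the law of $E_1\cdots E_q$.

**Proof.** The integral $T_\varepsilon$ factorizes. Its $j$th factor tends to the total local time at zero of $W_j(t)-A_{jj}t$, $t\in\mathbb R$. The two half-lines contribute independent exponential variables of mean $1/A_{jj}$, see [4]. So $T\det A$ is a product of $q$ independent variables with density $te^{-t}$. The weight in (2.3) changes each density to $e^{-t}$. □

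**Remark 2.1.** The law does depend on $A$. Take $q=2$, $A_{11}=A_{22}=1$ and $A_{12}=-\rho$. With $w_2=w_1\tan^2(\vartheta/2)$, the integral of $\gamma$ over the positive quadrant becomes

$$\frac1\pi\int_0^\pi\frac{d\vartheta}{(1-\rho)^2+4\rho^2\cot^2\vartheta}=\frac1{(1-\rho)(1-\rho+2|\rho|)} .$$

In the two adjacent quadrants, $\rho$ changes sign. Thus $\mathbb E\Xi_A^2=4(1+|\rho|)/(1+3|\rho|)$.

## 3. Convergence analysis

We work under two assumptions.

**Assumption 3.1.** The functions $f$, $\nabla_yf$ and $\nabla_y^2f$ are bounded and continuous. On a closed ball $B$ centered at $\theta$, the function $f(x,\cdot)$ is positive and has $\theta$ as its only critical point. The matrix $A=-\nabla_y^2f(x,\theta)$ is positive definite.

**Assumption 3.2.** The bandwidth is nonrandom, $h=O(n^{-\kappa})$ for some $\kappa>0$, and $\liminf mh^4>0$.

Let $M$ be the number of strict local maximizers of $F$ that lie in $B$. Put $c_0=\frac92(\frac35)^{q-1}f(x,\theta)\int K^2$ and

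$$s=\frac1{\sqrt{mh^2}},\qquad \ell=\frac{c_0}{mh^3},\qquad \lambda=\log n,\qquad b=\frac{\lambda^2h}m,\qquad \eta=n^{-3q-1}.$$

We shall see that $s$ is the scale of the standard error and $\ell$ that of the set of maximizers. Both $\ell/s$ and $s/h$ are of order $(mh^4)^{-1/2}$.

All estimates are for large $n$, with constants $c,C>0$ independent of $n$. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. Such a complement can be ignored in expectations of polynomially bounded variables.

Write $G=\nabla F$ at regular points and $\bar G=\mathbb EG$. Then
$$\bar G(y)=\iint K(u)H(v)\nabla_yf(x-hu,y-hv)\,du\,dv$$
tends to $\nabla_yf(x,y)$ in $C^1(B)$. So $\bar G$ has a unique zero $\theta_n$ in $B$, with $\theta_n\to\theta$ and $\|\bar G(y)\|\ge c\|y-\theta_n\|$. On the ball

$$D=\{y:\|y-\theta_n\|\le\lambda^2s\}$$

we have $\nabla\bar G\to-A$ uniformly, and hence $\|\bar G(y')-\bar G(y)\|\ge c\|y'-y\|$.

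The summands of $G$ are bounded by $C\ell h^2$. Since $\int\|\nabla H(v+e)-\nabla H(v)\|^2dv\le C\|e\|$, we also have, coordinatewise,

$$\operatorname{Var}G(y)\le Cs^2,\qquad \operatorname{Var}(G(y')-G(y))\le C\ell\|y'-y\|.\tag{3.1}$$

Call an observation *active* if $\|X_i-x\|\le\lambda h$ and $\operatorname{dist}(Y_i,B)\le1$. The other observations contribute at most $n^Ce^{-\lambda^2/2}\le\eta$ to $G$ and $\nabla^2F$ on $B$.

The first lemma locates the points where the gradient is small.

**Lemma 3.1.** On an overwhelming event $\mathcal E$, uniformly over regular $y,y'\in B$,

$$\|(G-\bar G)(y)\|\le C\lambda s,\qquad h^2\nabla^2F(y)=-3f(x,y)I+o(1),\tag{3.2}$$

$$\|(G-\bar G)(y')-(G-\bar G)(y)\|\le C\lambda\sqrt{\ell\|y'-y\|}+C\lambda^2\ell h^2.\tag{3.3}$$

On $\mathcal E$, the set $S$ of regular $y\in B$ with $\|G(y)\|\le\ell$ lies within $C\lambda s$ of $\theta_n$ and has diameter at most $C\lambda^2\ell$. Its closure contains every local maximizer in $B$.

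**Proof.** The pointwise Hessian of $H$ is bounded and has integral $-3I$. So $h^2\nabla^2F(y)$ has mean $-3f(x,y)I+o(1)$, and its summands and variance are $O(1/m)$. Bernstein's inequality, (3.1) and a union bound give (3.2) and (3.3) on a grid of mesh $n^{-3}$.

A given grid interval contains breakpoints of more than $\lambda$ active observations with probability at most $(Cn^{-2})^\lambda$. If no interval does, moving to a nearest grid point changes $G$ by at most $C\lambda\ell h^2$ and $h^2\nabla^2F$ by at most $C\lambda/m$. This extends the estimates to all regular points.

For $y\in S$, (3.2) gives $\|y-\theta_n\|\le C\lambda s$. For $y,y'\in S$, (3.3) then gives
$$c\|y'-y\|\le2\ell+C\lambda\sqrt{\ell\|y'-y\|}+C\lambda^2\ell h^2,$$
which bounds the diameter. The last assertion follows from Lemma 2.1(ii). □

We next bound the smoothed densities of $G$. For $y,y'\in B$ write

$$y=\theta_n+sz,\qquad y'=y+\ell w,\qquad w_j^\circ=\min(|w_j|,1).$$

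The pair $(y,y')$ is *separated* if $|y_j'-y_j|\ge b$ for every $j$. For a set $J$ of coordinates, $\phi_r^J$ denotes the product of the factors of $\phi_r$ indexed by $J$.

**Lemma 3.2.** Let $G^*$ be the sum of a fixed set of at least $n/3$ summands of $G$, and let $J\subset\{j:|y'_j-y_j|\ge b\}$. For each $\omega$ supported in $J$ there is a vector $\xi_0$, equal to zero if $\omega=0$, such that for all $\xi$

$$\Big|\mathbb Ee^{i\xi^TG^*(y)/s+i\omega^T(G^*(y')-G^*(y))/\ell}\Big|\le e^{-c\|\xi-\xi_0\|^2-c\sum_jw_j^\circ\omega_j^2}+e^{-c\lambda^2}.\tag{3.4}$$

For $r,r'\ge\eta$ and all $v,v'$,

$$\mathbb E\big[\phi_r(G^*(y)+v)\,\phi^J_{r'}(G^*(y')+v')\big]\le Cs^{-q}\prod_{j\in J}\ell^{-1}(w_j^\circ)^{-1/2}.\tag{3.5}$$

For $r,r'\in[\eta,\ell]$ and $y,y'\in D$,

$$\mathbb E\phi_r(G(y))\le Cs^{-q}e^{-c\|z\|},\tag{3.6}$$

and, if the pair is separated,

$$\mathbb E\big[\phi_r(G(y))\phi_{r'}(G(y'))\big]\le C(s\ell)^{-q}e^{-c\|z\|-c\|w\|}\prod_j(w_j^\circ)^{-1/2}.\tag{3.7}$$

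**Proof.** Put $\psi(t)=\min(t^2,1)$, so that $\psi(t+t')\le2\psi(t)+2\psi(t')$. We have

$$\int_{\|u\|\le1}(1-\cos(tK(u)))\,du\ge c\psi(t).$$

Indeed, the integral is positive for $t\ne0$, is of order $t^2$ near zero, and has a positive limit at infinity by the Riemann–Lebesgue lemma.

Let $U_i=K((x-X_i)/h)\,\zeta((y-Y_i)/h)$, where the second factor vanishes unless $Y_i$ lies in one of a bounded number of cubes of side $2h$ centered in $B$. Then $\mathbb P(U_2=0)\ge\frac12$, so
$$|\mathbb Ee^{iU_1}|^2=\mathbb E\cos(U_1-U_2)\le1-\tfrac12\mathbb E(1-\cos U_1).$$
Since $f\ge c$ near $\{x\}\times B$, a sum $U$ of at least $n/3$ such terms satisfies

$$|\mathbb Ee^{iU}|\le\exp\Big(-cm\int\psi(\zeta(v))\,dv\Big).\tag{3.8}$$

To obtain (3.4), take $t=\xi/\sqrt m$, $t'=h^2\omega/c_0$, $e=(y'-y)/h$ and
$$\zeta(v)=t^T\nabla H(v)+t'^T(\nabla H(v+e)-\nabla H(v)).$$
For fixed $t'$, we bound $\Phi(t)=\int\psi(\zeta)$ from below in two ways.

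First let $j\in J$, say with $e_j>0$, and put $\bar e_j=\min(|e_j|,\frac12)$. Consider the slab on which $v'=v+e$ satisfies $-1<v_j'<-1+\bar e_j$ and $|v_l'|\le\frac12$ for $l\ne j$. There $\zeta=t'^T\nabla H(v')$ and $|\partial_jH(v')|\ge c$. Reflecting all $v'_l$ with $l\ne j$ preserves $\partial_jH$ and reverses the other partial derivatives. Adding the two values of $\zeta$ gives $\Phi(t)\ge c\bar e_j\psi(t_j')$.

Second, choose $t_0$ with $\Phi(t_0)\le2\inf\Phi$, taking $t_0=0$ if $t'=0$. The partial derivatives of $H$ are linearly independent, so
$$c\psi(\|t-t_0\|)\le\int\psi\big((t-t_0)^T\nabla H\big)\le2\Phi(t)+2\Phi(t_0)\le6\Phi(t).$$

For $j\in J$ we have $m\bar e_j\ge c\lambda^2$ and $m\bar e_jt_j'^2\ge cw_j^\circ\omega_j^2$. The two bounds and (3.8) prove (3.4). Fourier inversion then gives (3.5), since the last term of (3.4) contributes at most $C\eta^{-2q}e^{-c\lambda^2}$.

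Finally, split the sample into two halves. If the product in (3.7) is nonzero, then $\|G(y)\|\le\ell$ and $\|G(y')-G(y)\|\le2\ell$. For large $\|z\|$, the contribution of one half to $G(y)$ must then deviate from its mean by $cs\|z\|$. For large $\|w\|$, the contribution of one half to the increment must deviate by $c\ell\|w\|$. By (3.1) and Bernstein's inequality, these events have probabilities at most $Ce^{-c\|z\|}$ and $Ce^{-c\|w\|}$.

Use the event belonging to the larger of $\|z\|$ and $\|w\|$, condition on the deviating half, and apply (3.5) to the other half. This proves (3.7). The same argument with $J=\emptyset$ proves (3.6). □

We now express the count as an integral. Put

$$L=\int_D\phi_\eta(G(y))\,dy,\qquad \Lambda=\Big(\frac{3f(x,\theta)}{h^2}\Big)^q,\qquad \Sigma=f(x,\theta)\int K^2\int\nabla H\,\nabla H^T .$$

Let $\nu(z)$ be the density at zero of $N(-Az,\Sigma)$, so that $\int\nu=1/\det A$.

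**Lemma 3.3.** We have $\mathbb EL\to1/\det A$ and $\mathbb E|M/\Lambda-L|\to0$.

**Proof.** By Lindeberg's theorem, $G(\theta_n+sz)/s$ converges in law to $N(-Az,\Sigma)$. Fourier inversion and (3.4) with $\omega=0$ give $s^q\,\mathbb E\phi_\eta(G(\theta_n+sz))\to\nu(z)$. The first claim follows from (3.6) by dominated convergence.

Let $\mathcal E'$ be the event that $\|\nabla F_{\mathcal C}\|>\eta$ on $\partial\mathcal C\cap D$ for every cell. Suppose that it fails at a point $y$. Moving each coordinate by at most $\eta$, we reach a point $y'\in\overline{\mathcal C}\cap B$ whose coordinates are breakpoints or multiples of $\eta$, at least one being a breakpoint. Since $\|\nabla^2F_{\mathcal C}\|\le Cn$ on $\overline{\mathcal C}$, we get $\|\nabla F_{\mathcal C}(y')\|\le Cn\eta$.

There are at most $Cn\eta^{1-q}$ candidates for $y'$, labelled by grid values and observations. Fix one and condition on the at most $q$ observations that define it. Their contribution to $\nabla F_{\mathcal C}(y')$ has at most $2^q$ possible values. The remaining observations almost surely have no breakpoint at $y'$. Since $\phi(0)>0$, (3.5) with $J=\emptyset$ bounds the probability for this candidate by $C(n\eta/s)^q$. As $s\ge1/n$,
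$$\mathbb P(\mathcal E'^{\,c})\le Cn^{2q+1}\eta=Cn^{-q}.$$

On $\mathcal E$, each $F_{\mathcal C}$ is strongly concave on $\mathcal C\cap D$, so its gradient is injective there. A change of variables gives

$$\int_{\mathcal C\cap D}\phi_\eta(G)\,|\det\nabla^2F|\le1.\tag{3.9}$$

On $\mathcal E\cap\mathcal E'$ we have $\|\nabla F_{\mathcal C}\|>\eta$ on the whole boundary of $\mathcal C\cap D$. The image of this set therefore either contains the closed $\eta$-ball or misses it. So the integral (3.9) equals one if $\mathcal C\cap D$ contains a zero of $G$, and zero otherwise. By Lemmas 2.1 and 3.1, these zeros are exactly the local maximizers in $B$, and they are strict. Hence (3.2) gives $M=(1+o(1))\Lambda L$ uniformly on $\mathcal E\cap\mathcal E'$.

On $\mathcal E\setminus\mathcal E'$, both $M$ and $\Lambda L$ are at most $Cn^q$. This event contributes $O(1/\Lambda)$ to $\mathbb E|M/\Lambda-L|$. The complement of $\mathcal E$ can be ignored by Lemma 2.1(iii). □

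The next lemma raises the smoothing scale from $\eta$ to $\varepsilon\ell$, where a Brownian approximation is available. For $0<\varepsilon\le1$ put $L_\varepsilon=\int_D\phi_{\varepsilon\ell}(G(y))\,dy$.

**Lemma 3.4.** (i) For fixed $\varepsilon$ and $r,r'\in\{\eta,\varepsilon\ell\}$, the integral of $\mathbb E[\phi_r(G(y))\phi_{r'}(G(y'))]$ over the non-separated pairs in $D^2$ tends to zero.

(ii) $\lim_{\varepsilon\to0}\limsup_{n\to\infty}\mathbb E(L-L_\varepsilon)^2=0$.

**Proof.** (i) By Lemma 3.1 we may assume $\|y'-y\|\le C\lambda^2\ell$. For given $y$, the points $y'$ concerned then fill a volume at most $\lambda^Cb\ell^{q-1}$. If one of $r,r'$ equals $\varepsilon\ell$, bound that factor by $C(\varepsilon\ell)^{-q}$ and apply (3.6) to the other. The integral is at most $\lambda^C\varepsilon^{-q}h^4\to0$.

Now let $r=r'=\eta$. Cover $D$ by grid cubes $Q$ of side $b$, with centers $y_Q$. The expected number of active observations for which the boundary of $Y_i+[-h,h]^q$ meets $Q$ is at most
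$$Cn(\lambda h)^ph^{q-1}b=C\lambda^{p+2}.$$
With overwhelming probability, the actual number satisfies a bound of this order for every $Q$. Then $Q$ splits into at most $\lambda^C$ boxes on which the active part of $F$ is a polynomial. By (3.2), the set $\{y\in D:\|G(y)\|\le\eta\}$ has diameter at most $C\eta h^2$ inside each box. By (3.3), if this set meets $Q$, then $\|G(y_Q)\|\le\tau:=C\lambda^2\ell h^2$. Therefore

$$\int_{Q\cap D}\phi_\eta(G)\le\lambda^Ch^{2q}\,\mathbf 1\{\|G(y_Q)\|\le\tau\}.$$

For two cubes write $y_{Q'}-y_Q=\ell w$ and $J=\{j:\ell|w_j|\ge2b\}$. If they contain a non-separated pair, then $|J|\le q-1$. By (3.5),

$$\mathbb P\big(\|G(y_Q)\|\le\tau,\ \|G(y_{Q'})\|\le\tau\big)\le C\Big(\frac\tau s\Big)^q\prod_{j\in J}\frac{\tau}{\ell\sqrt{w_j^\circ}} .$$

Note that $\tau/b=Ch^{-2}$. Summing the first factor over $Q$ gives at most $\lambda^Ch^{-2q}$. For $j\in J$, summing over $w_j\in(b/\ell)\mathbb Z$ with $|w_j|\le C\lambda^2$ gives at most $\lambda^Ch^{-2}$. Each remaining coordinate has three possible values. The integral is thus at most
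$$\lambda^Ch^{4q}h^{-2q}h^{-2(q-1)}+o(1)=\lambda^Ch^2+o(1)\to0 .$$

(ii) Put $\varrho=\phi_\eta-\phi_{\varepsilon\ell}$. Then $|\hat\varrho|\le2$ and $|\hat\varrho(\omega/\ell)|\le2\varepsilon\|\omega\|$. For a separated pair, we combine (3.7) with Fourier inversion and (3.4), integrating first in $\xi$. For $n$ large in terms of $\varepsilon$, this gives

$$\big|\mathbb E[\varrho(G(y))\varrho(G(y'))]\big|\le\frac{C}{(s\ell)^q}\min\Big\{e^{-c\|z\|-c\|w\|},\ \varepsilon\sum_j(w_j^\circ)^{-1/2}\Big\}\prod_j(w_j^\circ)^{-1/2},$$

with $c,C$ independent of $\varepsilon$. Since $dy\,dy'=(s\ell)^q\,dz\,dw$, the integral of the right side tends to zero with $\varepsilon$ by dominated convergence. Part (i) handles the other pairs. □

We can now prove the main result.

**Theorem 3.1.** Let Assumptions 3.1 and 3.2 hold, and let $mh^4\to\infty$. Then

$$\frac{h^{2q}\det A}{(3f(x,\theta))^q}\,M\ \xrightarrow{\ d\ }\ \Xi_A ,$$

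and the means converge to one. In particular, $M$ has exact order $h^{-2q}$ in probability. If $A$ is diagonal, then (1.3) holds.

**Proof.** *Step 1: the local field.* Fix $z$ and $w^1,\dots,w^k$. Put $y=\theta_n+sz$ and $Z_n(w)=(G(y+\ell w)-G(y))/\ell$. We claim that

$$\big(G(y)/s,\ Z_n(w^1),\dots,Z_n(w^k)\big)\xrightarrow{\ d\ }\big(U,\ Z(w^1),\dots,Z(w^k)\big),\tag{3.10}$$

where $U\sim N(-Az,\Sigma)$ is independent of $Z$. The means converge and the summands are uniformly $o(1)$, so it suffices to compute covariances.

Let $e=\ell/h\to0$. The difference $\partial_jH(v+ew)-\partial_jH(v)$ is $O(e)$ outside two slabs of width $e|w_j|$ next to $v_j=\pm1$. On those slabs it equals
$$\tfrac32\operatorname{sign}(w_j)\prod_{l\ne j}\tfrac34(1-v_l^2)_++O(e).$$
Consider the integral of the product of two such differences. If they have the same index $j$ and $w_jw_j'>0$, it equals
$$\tfrac92(\tfrac35)^{q-1}e\min(|w_j|,|w'_j|)+O(e^2).$$
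Otherwise it is $O(e^2)$. The normalizing factor is $f(x,\theta)\int K^2/(\ell^2mh^2)$, so the choice of $c_0$ gives the covariance of $W$. The covariance of $G(y)/s$ with $Z_n(w)$ is $O(s/h)+o(1)\to0$. This proves (3.10).

*Step 2: a local limit.* Let $\varphi_n(\xi,\omega)$ be the characteristic function of the left side of (3.10). From (3.8) and $\psi(t+t')\ge\frac12\psi(t)-t'^2$, we get

$$|\varphi_n(\xi,\omega)|\le\min\big\{1,\ \exp\big(C\|\omega\|^2-c\min(\|\xi\|^2,m)\big)\big\}.\tag{3.11}$$

Fix $\varepsilon$ and put $\Theta(v,v^1,\dots,v^k)=\phi_\varepsilon(v)\prod_i\phi_\varepsilon(v+v^i)$, a smooth function of compact support. By Fourier inversion,

$$s^q\,\mathbb E\Big[\phi_{\varepsilon\ell}(G(y))\prod_i\phi_\varepsilon\Big(\frac{G(y+\ell w^i)}\ell\Big)\Big]=\frac1{(2\pi)^{(k+1)q}}\iint\hat\Theta\Big(\frac{\ell\xi}s,\omega\Big)\varphi_n(\xi,\omega)\,d\xi\,d\omega.\tag{3.12}$$

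By (3.11) and the rapid decay of $\hat\Theta$, the integrand has an integrable majorant on $\|\xi\|^2\le m$ that does not depend on $n$. The same two facts show that the region $\|\xi\|^2>m$ contributes $o(1)$, since $m\ge n^c$ and $s/\ell\le n^C$. As $\ell/s\to0$, (3.10) shows that (3.12) tends to

$$\nu(z)\,\mathbb E\prod_i\phi_\varepsilon(Z(w^i)+\varepsilon V).\tag{3.13}$$

*Step 3: the law of $L_\varepsilon$.* Put
$$L_{\varepsilon,R}(y)=\int_{\|w\|\le R}\phi_\varepsilon(G(y+\ell w)/\ell)\,dw,$$
and let $T_{\varepsilon,R}$ be the integral $T_\varepsilon$ restricted to $\|w\|\le R$. Integrate the limit (3.13) in $z,w^1,\dots,w^k$, using (3.6) for domination. For $\Psi(t)=t^k$, $k\ge0$, we obtain

$$\mathbb E\int_D\phi_{\varepsilon\ell}(G(y))\,\Psi(L_{\varepsilon,R}(y))\,dy\ \to\ \frac{\mathbb E\Psi(T_{\varepsilon,R})}{\det A}.\tag{3.14}$$

Both arguments of $\Psi$ are bounded by $C(R/\varepsilon)^q$. By polynomial approximation, (3.14) holds for every continuous $\Psi$.

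On $\mathcal E$, the difference $L_\varepsilon-L_{\varepsilon,R}(y)$ is the integral of $\phi_{\varepsilon\ell}(G(y'))$ over $y'\in D$ with $\|y'-y\|>R\ell$. Let $\Psi$ be bounded and Lipschitz. By (3.7) and Lemma 3.4(i), replacing $L_{\varepsilon,R}(y)$ by $L_\varepsilon$ changes the left side of (3.14) by at most $Ce^{-cR}+o(1)$. Letting $R\to\infty$ gives
$$\mathbb E[L_\varepsilon\Psi(L_\varepsilon)]\to\mathbb E\Psi(T_\varepsilon)/\det A .$$

*Step 4: removing the smoothing.* For $\chi\in C_c^\infty(0,\infty)$, take $\Psi(t)=\chi(t\det A)/t$ and let $\varepsilon\to0$. Lemma 3.4(ii), Theorem 2.1(i) and (2.3) give $\mathbb E\chi(L\det A)\to\mathbb E\chi(\Xi_A)$. By Theorem 2.1(ii), the limit has total mass one on $(0,\infty)$, so $L\det A$ converges in law to $\Xi_A$. Lemma 3.3 and Theorem 2.2 complete the proof. □

The same estimates bound the diameter of the set of maximizers from below, including when $mh^4$ stays bounded.

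**Theorem 3.2.** Let Assumptions 3.1 and 3.2 hold, and let $R_n$ be the diameter of the set of strict local maximizers in $B$. Then $R_n\le C\lambda^2\ell$ with overwhelming probability, and $\liminf\mathbb P(R_n>c\ell)>0$.

**Proof.** The upper bound is in Lemma 3.1. For $0<t<\frac12$, put $\mathcal N=\{R_n\le t\ell\}\cap\mathcal E\cap\mathcal E'$. On this event, the proof of Lemma 3.3 shows that the integrand of $L$ is supported within $C\eta h^2$ of the maximizers. By (3.7) and Lemma 3.4(i),
$$\mathbb EL^2\le C,\qquad \mathbb E[L^2\mathbf 1_{\mathcal N}]\le C\int_{\|w\|\le2t}\prod_j|w_j|^{-1/2}dw+o(1)\le Ct^{q/2}+o(1).$$
The Cauchy–Schwarz inequality gives $\mathbb EL\le Ct^{q/4}+C\,\mathbb P(\mathcal N^c)^{1/2}+o(1)$. Since $\mathbb EL\to1/\det A$ and $\mathbb P(\mathcal E\cap\mathcal E')\to1$, a small fixed $t$ proves the claim. □

## 4. Application to the conjugate gradient methods

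The convergence theorems of [12] assume a Lipschitz gradient, which (1.1) does not have. The direction of the jumps compensates for this.

**Theorem 4.1.** Apply MCLS, MCHS or MCPRP, the last with $\sigma<\frac12$, to $-F$ from a regular point. At each iteration with $g_k\neq0$, some step satisfies (1.2) and ends at a regular point. If such steps are always taken, the method reaches any positive gradient tolerance in finitely many iterations.

**Proof.** By [12, Theorems 2.1–2.3], whose proofs use only (1.2), each $d_k$ is a descent direction. Put $u(\alpha)=-F(y_k+\alpha d_k)$ and fix $\sigma'\in(\delta,\sigma)$. The derivative $u'$ starts negative, vanishes for large $\alpha$, and jumps only downward. So it first reaches the level $\sigma'u'(0)$ as a left limit. All sufficiently close smaller steps end at regular points and satisfy (1.2).

Let $\Gamma$ bound $\|\nabla^2F\|$ at regular points. Since the jumps are downward,
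$$(1-\sigma)|g_k^Td_k|\le u'(\alpha_k)-u'(0)\le\Gamma\alpha_k\|d_k\|^2 .$$
As $F$ is bounded, (1.2) gives Zoutendijk's condition $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$.

Suppose that $\inf_k\|g_k\|>0$. For MCLS we have $g_k^Td_k\le-(1-\sigma)\|g_k\|^2$ and $\|d_k\|\le(1+1/\varsigma)\|g_k\|$, where $\varsigma>0$ is its parameter. For the other two methods, the proofs of [12, Theorems 3.2 and 3.3] derive $\|d_k\|^2/(g_k^Td_k)^2=O(k)$ without using smoothness. In each case the series diverges, a contradiction. □

The next theorem says when the choice among the maximizers matters.

**Theorem 4.2.** Let Assumptions 3.1 and 3.2 hold.

(i) Let $mh^4/\log^6n\to\infty$. Let $\tilde\theta_n$ be any regular output with $\|G(\tilde\theta_n)\|\le\ell$. If $\tilde\theta_n$ and $\hat\theta_n$ lie in $B$ with probability tending to one, then
$$\frac{\tilde\theta_n-\hat\theta_n}s\xrightarrow{\ \mathbb P\ }0,\qquad\frac{\tilde\theta_n-\theta_n}s\xrightarrow{\ d\ }N(0,A^{-1}\Sigma A^{-1}).$$

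(ii) If $mh^4$ is bounded, then with probability bounded away from zero there are two strict local maximizers in $B$ more than $cs$ apart.

**Proof.** (i) We may work on $\mathcal E$ with both points in $B$. Lemma 3.1 gives $\|\tilde\theta_n-\hat\theta_n\|\le C\lambda^2\ell=o(s)$ and $\|\tilde\theta_n-\theta_n\|\le C\lambda s$. By (3.3),
$$\|\bar G(\tilde\theta_n)+G(\theta_n)\|\le\ell+C\lambda^{3/2}\sqrt{\ell s}+C\lambda^2\ell h^2=o(s).$$
It remains to use $\bar G(\tilde\theta_n)=-(A+o(1))(\tilde\theta_n-\theta_n)$ and $G(\theta_n)/s\to N(0,\Sigma)$ in law.

(ii) Here $\ell$ and $s$ have the same order, so Theorem 3.2 applies. □

Case (ii) corresponds to $h\asymp n^{-1/(p+q+4)}$, the order that is optimal for estimating the density itself.

**Example 4.1.** The two models simulated in [12] are $Y=X+\upsilon\epsilon$ and $Y=X^2+\upsilon\epsilon$, read coordinatewise, with independent standard normal $X$ and $\epsilon$. Assumption 3.1 holds on every ball centered at the mode, with $p=q$ and $A=f(x,\theta)\upsilon^{-2}I$. For $h=n^{-\kappa}$ with $0<\kappa<1/(2q+4)$, Theorem 3.1 gives

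$$\Big(\frac{h^2}{3\upsilon^2}\Big)^qM\ \xrightarrow{\ d\ }\ E_1\cdots E_q$$

in both models and at every $x$.

## 5. Conclusion

Under Assumptions 3.1 and 3.2 with $nh^{p+q+4}\to\infty$, a nondegenerate conditional mode produces of the order of $h^{-2q}$ local maxima of the objective (1.1). Their normalized number remains random in the limit. The limit is positive, has the law (2.3), and is a product of exponentials when the Hessian is diagonal. These maxima are statistically equivalent once $nh^{p+q+4}/\log^6n\to\infty$, and they fail to be so with positive probability when $nh^{p+q+4}$ stays bounded. Data-driven bandwidths and growing dimensions are not covered.

## References

[1] J.-M. Azaïs, Approximation des trajectoires et temps local des diffusions, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 25 (1989) 175–194.

[2] J.-M. Azaïs, M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, 2009.

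[3] S. M. Berman, Local times and sample function properties of stationary Gaussian processes, Transactions of the American Mathematical Society, 137 (1969) 277–299.

[4] A. N. Borodin, P. Salminen, Handbook of Brownian Motion: Facts and Formulae, second edition, Birkhäuser, 2002.

[5] B. Geshkovski, P. Rigollet, Y. Sun, On the number of modes of Gaussian kernel density estimators, arXiv:2412.09080.

[6] P. Hall, M. C. Minnotte, C. Zhang, Bump hunting with non-Gaussian kernels, Annals of Statistics, 32 (2004) 2124–2141.

[7] K. Huang, X. Fu, N. D. Sidiropoulos, On convergence of Epanechnikov mean shift, arXiv:1711.07441.

[8] D. Khoshnevisan, Y. Xiao, Y. Zhong, Local times of additive Lévy processes, Stochastic Processes and their Applications, 104 (2003) 193–216.

[9] V. Konakov, E. Mammen, The shape of kernel density estimates in higher dimensions, Mathematical Methods of Statistics, 6 (1997) 440–464.

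[10] E. Mammen, On qualitative smoothness of kernel density estimates, Statistics, 26 (1995) 253–267.

[11] E. Mammen, J. S. Marron, N. I. Fisher, Some asymptotics for multimodality tests based on kernel density estimates, Probability Theory and Related Fields, 91 (1992) 115–132.

[12] A. E. Mehamdia, Y. Chaib, Some improved nonlinear conjugate gradient methods and application to non-parametric estimation, Filomat, 39:26 (2025) 9213–9234.

[13] J. Milnor, On the Betti numbers of real varieties, Proceedings of the American Mathematical Society, 15 (1964) 275–280.

[14] J. Pitman, The distribution of local times of a Brownian bridge, Séminaire de Probabilités XXXIII, Lecture Notes in Mathematics, 1709 (1999) 388–394.
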